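# Limit laws across bandwidths and Berry–Esseen bounds for p-value based threshold estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimate of the point at which a regression function leaves its baseline that is obtained by fitting a stump to unnormalized kernel p-values. The design is equispaced, the errors are i.i.d. with finite variance, and the function has a cusp of order $k>0$. The existing limit law requires a bandwidth $h$ of order $n^{-1/(2k+1)}$ and comes with no error bound. We allow any bandwidth with $nh\to\infty$ and $h\log^3 n\to0$, and find two further limits. If $nh^{2k+1}\to0$, the recentered estimate has Chernoff's distribution in the limit. If $nh^{2k+1}\to\infty$, the limit does not depend on the regression function.

For a known baseline and a finite fourth moment, we prove a Gaussian approximation with Kolmogorov error $O\big((nh)^{-1/2}\max\{1,(nh^{2k+1})^{-1/(6k)}\}\big)$. For errors with nonzero third moment and the usual stump level, this bound gives the exact range of bandwidths in which the approximation holds. If $h=h_0n^{-1/(2k+1)}$ and the cusp has a remainder of order $k+\beta$, the limit law is approached at rate $n^{-\min(\beta,k)/(2k+1)}$, with no logarithmic factor. This rate cannot be improved when $\beta\le k$.

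**AMS subject classifications:** Primary 62G20, 62E17; secondary 60F05.

**Keywords and phrases:** Baseline value, Berry–Esseen bound, Chernoff's distribution, Gaussian coupling, stump function.

## 1. Introduction

Suppose we observe $Y_i=\mu(i/n)+\epsilon_i$, where the continuous function $\mu$ equals a baseline $\tau$ on $[0,d_0]$ and exceeds it on $(d_0,1]$. Mallik et al. (2011) proposed to locate $d_0\in(0,1)$ by testing $\mu(x)=\tau$ at each design point with a kernel smoother and fitting a stump to the p-values.

The large sample theory is due to Mallik, Banerjee and Sen (2013), henceforth MBS. For a cusp of integer order $k$ and a polynomially decaying bandwidth $h$, they showed that the estimate $\hat d_n$ has error $O_p(\max\{h,(nh)^{-1/(2k)}\})$. For $h=h_0n^{-1/(2k+1)}$, their Theorem 4 states that $(\hat d_n-d_0)/h$ converges to the minimizer of an integrated, transformed Gaussian process, provided this minimizer is unique. The uniqueness question was taken up by Cox (2020).

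Two problems remain. First, the prescribed bandwidth requires knowledge of $k$, and a user who misjudges $k$ is left without a limit law. Second, even with the right bandwidth, the theorem gives no bound on the coverage error of the resulting confidence intervals (CI's).

Other estimates of the onset of a gradual change are studied by Vogt and Dette (2015) and Hušková, Neumeyer and Selk (2026). Bengs and Holzmann (2019) construct confidence sets for kinks under additional smoothness. The work closest to our error bounds is Han and Kato (2022). They obtain Berry–Esseen bounds for isotonic regression with sub-exponential errors, which match oracle rates up to logarithmic factors. Their results do not cover the present criterion, whose summands are nonlinear functions of overlapping kernel averages.

We address both problems for i.i.d. errors and unnormalized p-values.

- We determine the limit of $\hat d_n$ when $nh^{2k+1}$ tends to zero, to a positive constant, or to infinity. The middle case is the theorem of MBS. Every bandwidth sequence we allow falls into one of these cases along subsequences.
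- For known $\tau$, we bound the Kolmogorov distance between $\hat d_n$ and its Gaussian counterpart in all three regimes. With four moments, the bound tends to zero when $h\gg n^{-(3k+1)/(5k+1)}$, and in general this range cannot be enlarged.
- At the bandwidth of MBS, with four moments and a remainder condition on $\mu$, we obtain a logarithm-free rate of convergence to their limit. For a kink with bounded second derivative to the right of $d_0$, the rate is $n^{-1/3}$, and it is attained.

The errors need not have a density, and $k$ need not be an integer.

Section 2 describes the procedure and the assumptions. The main results are in Section 3, and Section 4 treats an unknown baseline. Section 5 lists open problems. The longer proofs are in the Appendix.

## 2. The method

Let $K$ be a kernel and $h=h_n$ a bandwidth. Put $N=nh$ and fix $\gamma\in(1/2,1)$; the usual choice is $\gamma=3/4$. With $\Phi$ the standard normal distribution function, define

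$$
\mathbb M_n(d)=\frac1n\sum_{1\le j\le nd}\left[\Phi\left(\frac1{\sqrt N}\sum_{i=1}^n(Y_i-\tau)K\Big(\frac{j-i}{N}\Big)\right)-\gamma\right]. \tag{2.1}
$$

The estimate $\hat d_n$ is the smallest minimizer of $\mathbb M_n$ on $[0,1]$. This is Method 2 of MBS. We write $d_n$ for the smallest minimizer of $E\mathbb M_n$.

It is convenient to measure distance from $d_0$ in bandwidths. Let $y_i=(i/n-d_0)/h$ for $i\in\mathbb Z$, let $\bar y$ be the smallest $y_i\ge y$, and let $I_n=[y_0,y_n]$. Set

$$
w_n(y)=\frac1{\sqrt N}\sum_{i=1}^n(Y_i-\tau)K(\bar y-y_i),\qquad m_n(y)=Ew_n(y).
$$

For a function $w$ on a closed interval $I$, let $Z_w$ be a primitive of $\Phi(w)-\gamma$, with $Z_w(0)=0$ if $0\in I$. Let $\xi_I[w]$ be the smallest minimizer of $Z_w$ on $I$. Up to an additive constant, $Z_{w_n}$ interpolates the values $\mathbb M_n(j/n)/h$ linearly. Therefore

$$
\xi_n:=\frac{\hat d_n-d_0}{h}=\xi_{I_n}[w_n].
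$$

### 2.1. Basic assumptions

The following conditions are in force throughout.

1. The function $\mu$ is continuous, equals $\tau$ on $[0,d_0]$, and exceeds $\tau$ on $(d_0,1]$. It is differentiable on an open interval with left endpoint $d_0$, and $\mu'(d_0+u)/u^{k-1}\to kc_0$ as $u\downarrow0$, for some real $k>0$ and $c_0>0$.
2. The errors are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.
3. The kernel is a symmetric probability density, non-increasing in $|u|$, positive exactly on a bounded interval $(-L,L)$, and Hölder continuous of order $\alpha\in(1/2,1]$.
4. The bandwidth satisfies $nh\to\infty$ and $h\log^3n\to0$.

These follow from the assumptions of MBS, with $c_0=\mu^{(k)}(d_0+)/k!$. The baseline is taken as known, except in Section 4.

## 3. Main results

The results are governed by

$$
\lambda_n=c_0\sqrt{nh^{2k+1}},\qquad \ell_n=\max\{1,\lambda_n^{-2/(3k)}\},\qquad
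\psi(M)=E\big[\eta^2\min(1,\eta^2/M)\big],
$$

where $\eta=\epsilon_1/\sigma$. Here $\lambda_n$ is the signal strength within one bandwidth of $d_0$, and $\ell_n$ is the scale on which $\xi_n$ fluctuates. We have $\psi(M)\to0$ as $M\to\infty$. Since $x\min(1,x)\ge x-1/4$,

$$
\frac{3}{4M}\le\psi(M)\le\frac{E\eta^4}{M},\qquad M\ge1. \tag{3.1}
$$

Let $B$ be a two-sided standard Brownian motion, and put

$$
G(y)=\sigma\int K(y-u)\,dB(u),\qquad \nu(y)=\int u_+^kK(y-u)\,du .
$$

### 3.1. Gaussian approximation

Our proofs rest on the fact that raising $w$ moves the minimizer to the left.

**Lemma 1.** *Suppose the minimizers below exist.*

(a) *If $w\le w'$ on $I$, then $\xi_I[w']\le\xi_I[w]$. If $w<w'$ on $I$, every minimizer of $Z_{w'}$ is at most $\xi_I[w]$.*

(b) *If $J\subset I$ is a closed interval containing $\xi_I[w]$, then $\xi_J[w]=\xi_I[w]$.*

*Proof.* Let $s=\xi_I[w]$, and suppose that some $t>s$ minimizes $Z_{w'}$. Then
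$$Z_{w'}(t)-Z_{w'}(s)\ge Z_w(t)-Z_w(s)\ge0 .$$
So $s$ also minimizes $Z_{w'}$. If $w<w'$, the first inequality is strict, which is impossible. This proves (a), and (b) is immediate. □

Let $\xi_n^G=\xi_{I_n}[m_n+G]$ and

$$
\Delta_n=\sup_x\big|P(\xi_n\le x)-P(\xi_n^G\le x)\big| .
$$

**Theorem 1.** *Under assumptions 1–4, $\Delta_n=O\big(\sqrt{\ell_n\psi(N)}\big)$. In particular, if $E\epsilon_1^4<\infty$, then*

$$
\Delta_n=O\Big((nh)^{-1/2}\max\big\{1,(nh^{2k+1})^{-1/(6k)}\big\}\Big).
$$

The proof, in Section A.1, combines a coupling with anti-concentration, a strategy familiar from Chernozhukov, Chetverikov and Kato (2014). To avoid logarithms, we replace the even-indexed and the odd-indexed errors in separate steps. In each step the other half supplies the anti-concentration, and it is independent of the coupling error. By Lemma 1, that error can be dominated by a shift, whose cost is a Hellinger distance.

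The restriction that Theorem 1 places on small bandwidths is necessary.

**Proposition 1.** *Suppose that $E\epsilon_1^4<\infty$, $E\epsilon_1^3\ne0$ and $\gamma\ne\Phi(1)$. Then $\Delta_n\to0$ if and only if $n^{3k+1}h^{5k+1}\to\infty$.*

The proof is in Section A.4. The value $\gamma=3/4$ is covered.

### 3.2. Asymptotic distribution

For $0<\lambda<\infty$, define

$$
\xi_\lambda=\xi_{\mathbb R}[\lambda\nu+G],\qquad \xi_\infty=\xi_{(-\infty,0]}[G],
$$

and let $F_\lambda$ be the distribution function of $\xi_\lambda$. The variable $\xi_\lambda$ is the limit found by MBS.

**Lemma 2.** *The minimizers defining $\xi_\lambda$ and $\xi_\infty$ exist and are unique almost surely. Moreover, $F_\lambda$ is Lipschitz continuous.*

We claim no novelty for the uniqueness of $\xi_\lambda$, which we attribute to Cox (2020). His theorem is worded, in its arXiv version, for an everywhere positive covariance, whereas the covariance of $G$ vanishes beyond lag $2L$. We therefore include a short proof in Section A.2.

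Let $\Sigma^2=\sigma^2\int K^2$, let $g(a)=E\Phi(a+G(0))=\Phi(a/\sqrt{1+\Sigma^2})$, and let $a_\gamma=g^{-1}(\gamma)>0$. Put

$$
\kappa_0=k\,a_\gamma^{1-1/k}g'(a_\gamma),\qquad
v_0^2=\int\mathrm{Cov}\big\{\Phi(a_\gamma+G(0)),\Phi(a_\gamma+G(y))\big\}\,dy .
$$

The last integrand is continuous and positive at zero. It is nonnegative because $G$ has nonnegative correlations and $\Phi$ is increasing. Hence $v_0>0$. Finally, let $\mathbb C=\operatorname{argmin}_u\{B(u)+u^2\}$, which has Chernoff's distribution.

**Theorem 2.** *Under assumptions 1–4, the following hold.*

(a) *If $\lambda_n\to0$, then $d_n-d_0\sim\{a_\gamma/(c_0\sqrt{nh})\}^{1/k}$ and*
$$
\big(c_0^2\,n\,h^{1-k}\big)^{1/(3k)}(\hat d_n-d_n)\xrightarrow{d}(2v_0/\kappa_0)^{2/3}\,\mathbb C .
$$

(b) *If $\lambda_n\to\lambda\in(0,\infty)$, then $(\hat d_n-d_0)/h\xrightarrow{d}\xi_\lambda$.*

(c) *If $\lambda_n\to\infty$, then $(\hat d_n-d_0)/h\xrightarrow{d}\xi_\infty-L$.*

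The proof is in Section A.3.

Part (a) is an instance of the cube root mechanism of Kim and Pollard (1990), which Banerjee and McKeague (2007) studied for stumps fitted to independent data. It shows that the error of order $(nh)^{-1/(2k)}$ in the bound of MBS is, to first order, a deterministic displacement. The fluctuations about $d_n$ are of order $n^{-1/3}$ for every undersmoothing bandwidth when $k=1$. They are of smaller order than $n^{-1/(2k+1)}$ when $k>1$.

The limit in (c) depends only on $K$, $\gamma$ and $\sigma$. Choose $q>0$ with $P(\xi_\infty>-q)\ge1-\alpha_0$, and any $\delta>0$. By the portmanteau theorem,

$$
\big(\hat d_n+(L-\delta)h,\ \hat d_n+(L+q)h\big)
$$

has asymptotic coverage at least $1-\alpha_0$ for each $\mu$ with $nh^{2k+1}\to\infty$. This CI needs only an upper bound on $k$, and no estimate of $c_0$. In return, it is longer in order than $n^{-1/(2k+1)}$.

### 3.3. Rate of convergence to the limit

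**Theorem 3.** *Let $h=h_0n^{-1/(2k+1)}$ and $\lambda=c_0h_0^{k+1/2}$, and put*
$$\mathcal E_n=\sup_x\big|P\{(\hat d_n-d_0)/h\le x\}-F_\lambda(x)\big| .$$

(a) *If $\mu(d_0+u)-\tau=c_0u^k+O(u^{k+\beta})$ as $u\downarrow0$, for some $\beta>0$, then $\mathcal E_n=O\big(h^\beta+\sqrt{\psi(N)}\big)$. If also $E\epsilon_1^4<\infty$, then*
$$
\mathcal E_n=O\big(n^{-\min(\beta,k)/(2k+1)}\big).
$$

(b) *Let $E\epsilon_1^4<\infty$ and $\mu(d_0+u)-\tau=c_0u^k+c_1u^{k+\beta}$ for $0\le u\le1-d_0$. Then*
$$\liminf_{n\to\infty}n^{\beta/(2k+1)}\mathcal E_n>0$$
*for every $c_1>0$ if $0<\beta<k$, and for all sufficiently large $c_1$ if $\beta=k$.*

The proof is in Section A.5. As $F_\lambda$ is continuous, part (a) bounds the coverage error of the CI's of MBS when these are computed with the true nuisance parameters.

## 4. The case of an unknown τ

A $\sqrt n$-consistent estimate of the baseline is available by averaging over an initial stretch of the data; see Section 4 of MBS. Substituting it changes none of the three limits.

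**Proposition 2.** *Let $\hat d_n$ be computed from (2.1) with $\tau$ replaced by $\hat\tau$, where $\hat\tau-\tau=O_p(n^{-1/2})$. Then Theorem 2 remains valid, with the same $d_n$.*

The proof is in Section A.6. The estimate $\hat\tau$ may be computed from the same data.

## 5. Conclusion

Several questions are left open.

*Exact order under undersmoothing.* Proposition 1 identifies when $\Delta_n$ tends to zero. We have not shown that $\sqrt{\ell_n/N}$ is the exact order of $\Delta_n$ inside that range.

*Estimated parameters.* Theorems 1 and 3 take $\tau$ as known, and their constants depend on $\mu$ and on the error law. Coverage errors for CI's with estimated $\tau$, $\sigma$ and $c_0$ would need further work.

*Other sampling schemes.* Our coupling uses the exchangeability of the errors. Heteroscedastic or dependent errors, and random designs, are not covered.

## Appendix A

Take $\tau=0$ and write $\ell=\ell_n$ when no confusion can arise. The constants $C$ and $c$, and those implied by $\lesssim$, are positive and free of $n$. Statements involving $n$ are meant for large $n$. Let $Q_b=(b,b+1]$ for $b\in\mathbb Z$. We begin with some auxiliary results.

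A random function is *$r$-dependent* if its restrictions to any two sets more than $r$ apart are independent. Let $t_0\in I$ and $\ell\ge1$. We call $w$ *localized at $(t_0,\ell)$* on $I$, with constants $(r,a,A)$, if it is $r$-dependent and

$$
\operatorname{sign}(y-t_0)\{E\Phi(w(y))-\gamma\}\ge a\ell^{-1/2}\qquad\text{for all }y\in I\text{ with }|y-t_0|\ge A\ell .
$$

**Lemma 3.** *Let $w$ be localized at $(t_0,\ell)$ on $I$. Then $Z_w\to\infty$ almost surely at any infinite end of $I$. For every closed interval $J$ with $t_0\in J\subset I$,*
$$
P\big(|\xi_J[w]-t_0|\ge x\ell\big)\le Ce^{-cx},\qquad x>0,
$$
*where $C$ and $c$ depend only on $(r,a,A)$.*

*Proof.* We treat the right side; the left is symmetric. Let $t_1=t_0+A\ell$ and
$$S(u)=\int_{t_1}^{t_1+u}\{\Phi(w)-E\Phi(w)\},\qquad u\ge0,\ t_1+u\in I .$$
Cut the range into pieces of length $r+1$. The integrals over the odd-numbered pieces are independent, centered and bounded by $r+1$, and so are those over the even-numbered pieces. An incomplete piece contributes at most $r+1$. Hoeffding's maximal inequality gives

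$$
P\Big(\sup_{u\le(j+1)\ell}|S(u)|\ge aj\sqrt\ell/2\Big)\le Ce^{-cj},\qquad j\ge1 .
$$

Outside this event, $Z_w(t_1+u)-Z_w(t_1)\ge aj\sqrt\ell/2$ for $u\in[j\ell,(j+1)\ell]$. Summing over $j\ge\lfloor x-A\rfloor$ gives the tail bound. The Borel–Cantelli lemma gives the divergence. □

Let $\mathcal W(X)$ denote the squared quadratic Wasserstein distance between the law of $X$ and the standard normal law. Let $\mathcal W(X\mid\cdot)$ denote the same quantity for a conditional law.

Rio (2009) proved that $\mathcal W(\sum X_i)\le C\sum EX_i^4$ for independent centered $X_i$ with total variance one, where $C$ is absolute; see also Bobkov (2018). For an arbitrary total variance $v^2$, it follows that

$$
\mathcal W\Big(\sum X_i\Big)\lesssim\sum EX_i^4+(v-1)^2 . \tag{A.1}
$$

Indeed, if $v\ge1/2$ we rescale, and otherwise we use $\mathcal W\le1+v^2$.

**Lemma 4.** *Let $\eta_i$ be independent copies of $\eta$. For an integer $M\ge1$, let $S=\sum_{i\le2M}\eta_i$ and $D=(2M)^{-1/2}\sum_{i\le M}(\eta_i-\eta_{M+i})$. Then*
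$$
\mathcal W\Big(M^{-1/2}\sum_{i\le M}\eta_i\Big)\lesssim\psi(M),\qquad E\,\mathcal W(D\mid S)\lesssim\psi(M).
$$

*Proof.* For the first bound, let $X_i$ be $M^{-1/2}\eta_i1(\eta_i^2\le M)$ minus its mean. The discarded part of the sum has variance at most $\psi(M)$, so $(v-1)^2\le\psi(M)$. Also $\sum EX_i^4\le16\psi(M)$. Now apply (A.1).

For the second bound, let $\mathcal G$ be generated by the unordered pairs $\{\eta_i,\eta_{M+i}\}$. Given $\mathcal G$, the variable $D$ is a sum of independent random signs with weights $a_i=|\eta_i-\eta_{M+i}|/\sqrt{2M}$. Put
$$v^2=\sum a_i^21(a_i\le1),\qquad R=\sum\min(a_i^2,a_i^4).$$
Discarding the terms with $a_i>1$ and using (A.1), we get $\mathcal W(D\mid\mathcal G)\lesssim R+(v-1)^2$. Since $E\sum a_i^2=1$,

$$
E(v-1)^2\le E(v^2-1)^2=\operatorname{Var}(v^2)+(1-Ev^2)^2\le ER .
$$

Moreover $ER\le8\psi(M)$, because $Ma_i^2\le2\max(\eta_i^2,\eta_{M+i}^2)$. Finally, $S$ is $\mathcal G$-measurable and $\mathcal W$ is convex under mixtures, so $E\mathcal W(D\mid S)\le E\mathcal W(D\mid\mathcal G)$. □

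Extend the errors to an i.i.d. sequence indexed by $\mathbb Z$, and set

$$
V_s(y)=N^{-1/2}\sum_{i\equiv s\ (\mathrm{mod}\ 2)}\epsilon_iK(\bar y-y_i),\qquad s=0,1 .
$$

The next lemma uses the dyadic scheme of Komlós, Major and Tusnády (1975). Fang, Su, Wang and Wang (2026) also combine that scheme with Wasserstein bounds for random halving.

**Lemma 5.** *There are processes $G_0$ and $G_1$, each distributed as $G/\sqrt2$, with the following properties. The pairs $(V_0,G_0)$ and $(V_1,G_1)$ are independent, the four processes are jointly $(2L+4)$-dependent, and*
$$
\sup_bE\sup_{Q_b}|V_s-G_s|^2\lesssim\psi(N),\qquad s=0,1 .
$$

*Proof.* Choose $M=2^J\in(N/2,N]$. Group the indices of parity $s$ into consecutive blocks of size $M$, and attach the cell $(y_i-2/N,y_i]$ to index $i$. The cells of a block form an interval of length in $(1,2]$. We perform the following construction independently for each block and each parity.

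*Construction.* Expand the vector of the $\eta_i=\epsilon_i/\sigma$ in the block in the orthonormal Haar basis. This basis consists of a constant vector $f_*$ and vectors $f_{jl}$, for $0\le j<J$ and $1\le l\le2^j$. The vector $f_{jl}$ contrasts the two halves of the $l$-th sub-block of size $M2^{-j}$. Call the coefficients $D_*$ and $D_{jl}$, and let $S_{jl}$ be the sum over that sub-block.

Obtain a standard normal $\tilde D_*$ from $D_*$ by the randomized quantile transform. Obtain $\tilde D_{jl}$ from $D_{jl}$ in the same way, using the conditional law given $S_{jl}$. Each transform uses a fresh uniform variable.

Let $\mathcal F_j$ be generated by $(S_{jl})_l$ and the uniforms used at earlier levels. All earlier coefficients are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the pairs $(D_{jl},\tilde D_{jl})$ are independent over $l$, and each $\tilde D_{jl}$ is standard normal. Hence $\tilde D_*$ and the $\tilde D_{jl}$ are the Haar coefficients of a vector $(\tilde\eta_i)$ of independent standard normals.

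Swapping the two halves of a sub-block shows that the conditional law of $D_{jl}$ is symmetric. So the errors $e_{jl}=D_{jl}-\tilde D_{jl}$ are conditionally symmetric, as well as conditionally independent. Quantile couplings are optimal, and $\psi(M')\le(N/M')\psi(N)$ for $M'\le N$. Lemma 4 therefore gives

$$
E(D_*-\tilde D_*)^2\lesssim\psi(N),\qquad E\|e_j\|^2=\sum_lEe_{jl}^2\lesssim4^j\psi(N).
$$

*Error of one block.* The contribution of level $j$ to $N^{-1/2}\sum_i(\eta_i-\tilde\eta_i)K(t-y_i)$ is
$$R_j(t)=\sum_lc_{jl}(t)e_{jl},\qquad c_{jl}(t)=N^{-1/2}\sum_if_{jl}(i)K(t-y_i).$$
It vanishes outside an interval of length $2L+2$. The entries of $f_{jl}$ sum to zero and $K$ is Hölder continuous, so

$$
|c_{jl}(t)|\lesssim2^{-j/2}2^{-j\alpha},\qquad|c_{jl}(t)-c_{jl}(t')|\lesssim2^{-j/2}|t-t'|^\alpha .
$$

Given $\mathcal F_j$ and $(|e_{jl}|)_l$, the signs of the $e_{jl}$ are independent and symmetric. Thus $R_j$ is conditionally sub-Gaussian for the metric $C2^{-j/2}\|e_j\|\min(|t-t'|,2^{-j})^\alpha$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Section 2.2) yields

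$$
E\sup_tR_j(t)^2\lesssim(j+1)2^{-j(1+2\alpha)}E\|e_j\|^2\lesssim(j+1)2^{j(1-2\alpha)}\psi(N).
$$

The square roots of these bounds are summable in $j$, since $\alpha>1/2$. The constant vector contributes at most $C|D_*-\tilde D_*|$. So the supremum of the error of one block has second moment $O(\psi(N))$. Only boundedly many blocks affect a given $Q_b$.

*Passage to continuous time.* Insert independent Brownian bridges to obtain a Brownian motion $B_s$ with increment $\sqrt{2/N}\,\tilde\eta_i$ over the cell of $i$. Let $G_s(y)=(\sigma/\sqrt2)\int K(y-u)\,dB_s(u)$.

At a grid point $t$, the difference between $G_s(t)$ and $\sigma N^{-1/2}\sum_{i\equiv s}\tilde\eta_iK(t-y_i)$ is centered Gaussian with variance $O(N^{-2\alpha})$. Its squared maximum over $O(N)$ grid points thus has mean $O(N^{-2\alpha}\log N)$. Since $E|G_s(y)-G_s(y')|^2\lesssim|y-y'|^{2\alpha}$, the entropy bound gives the same order for $E\sup_{Q_b}|G_s(y)-G_s(\bar y)|^2$. By (3.1), both terms are $O(\psi(N))$.

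Finally, the values of the processes at $y$ involve only blocks that meet $[y-L-1,y+L+1]$. This gives the range of dependence. □

From now on we realize $G$ as $G_0+G_1$. In the next two lemmas, $V$ is one of $V_0,V_1,G_0,G_1,G$. We put $\iota=1/N$ if $V$ is $V_0$ or $V_1$, and $\iota=0$ otherwise.

**Lemma 6.** *Let $f^-\le f^+$ be bounded deterministic functions on a compact interval $J$. For each $b$ with $Q_b\cap J\neq\emptyset$, let $\delta_b=\sup_{Q_b\cap J}(f^+-f^-)$. For any $x$, the probabilities $\pi^\pm=P(\xi_J[f^\pm+V]\le x)$ satisfy*
$$
0\le\pi^+-\pi^-\lesssim\Big\{\sum_b(\delta_b^2+\iota)\Big\}^{1/2}\min(\pi^+,1-\pi^-)^{1/2}.
$$

*Proof.* We use the Hellinger distance, defined as the $L^2$ distance between square roots of densities. It suffices to construct a process $V'$ such that $V'\ge V+\delta_b$ on each $Q_b\cap J$, and such that the Hellinger distance $H$ between the laws of $V$ and $V'$ satisfies $H^2\lesssim\sum_b(\delta_b^2+\iota)$.

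To see this, note that Lemma 1 gives $\pi^-\le\pi^+\le P(\xi_J[f^-+V']\le x)$. The square root of the probability of any event differs by at most $H$ under the two laws. Hence
$$\sqrt{\pi^+}-\sqrt{\pi^-}\le H,\qquad\sqrt{1-\pi^-}-\sqrt{1-\pi^+}\le H,$$
and the claim follows.

*Gaussian $V$.* Add to the driving Brownian motion a drift with derivative $\varphi=\sqrt2\,\sigma^{-1}\sum_b\delta_b1_{[b-L,\,b+1+L]}$. This raises $V$ by at least $\delta_b$ on $Q_b$. The Cameron–Martin formula gives $H^2\le\|\varphi\|_2^2/4\lesssim\sum_b\delta_b^2$.

*The case $V=V_s$.* We use a Bernoulli decomposition, as in Aizenman et al. (2009). Let $p=P(\epsilon_1>0)\in(0,1)$. Let $\Gamma_-$ and $\Gamma_+$ be the quantile functions of $\epsilon_1$ given $\epsilon_1\le0$ and given $\epsilon_1>0$, respectively. Choose $t_*\in(0,1)$ with $\Gamma_-(t_*)<0$. Then, on all of $(0,1)$,
$$\Gamma_+-\Gamma_-\ge\kappa_1:=\min\{-\Gamma_-(t_*),\Gamma_+(t_*)\}>0 .$$
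We may write $\epsilon_i=\Gamma_-(U_i)+\chi_i\{\Gamma_+(U_i)-\Gamma_-(U_i)\}$, where the $U_i$ are uniform, the $\chi_i$ are Bernoulli($p$), and all are independent.

Split each $Q_b$ into a fixed number of equal pieces of length at most $L/4$. A piece contains $M'\asymp N$ points $y_i$ of parity $s$. Generate its $\chi_i$ by ordering these points uniformly at random and setting the first $X$ of them to one, where $X\sim\mathrm{Bin}(M',p)$.

Increasing $X$ by one lowers $V$ nowhere, and raises it on the piece by at least $\kappa_1K(L/2)/\sqrt N$. For counts above $M'$, we define each further unit to add exactly this amount on the piece. Obtain $V'$ by adding
$$r_b=\big\lceil\sqrt N\delta_b/\{\kappa_1K(L/2)\}\big\rceil$$
to the count of each piece of $Q_b$. Then $V'\ge V+\delta_b$ on $Q_b$.

Let $p_j$ and $\tilde p_j$ be the $\mathrm{Bin}(M',p)$ and $\mathrm{Bin}(M'+1,p)$ probabilities. We have
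$$\tilde p_j\le p_j+p_{j-1},\qquad p_j-p_{j-1}=\tilde p_j\,\frac{(M'+1)p-j}{(M'+1)p(1-p)} .$$
The squared Hellinger distance between the laws of $X$ and $X+1$ is therefore at most

$$
\sum_j\frac{(p_j-p_{j-1})^2}{\tilde p_j}=\frac1{(M'+1)p(1-p)} .
$$

Now use the triangle inequality, subadditivity of the squared distance over products, and contraction under measurable maps. They give $H^2\lesssim\sum_br_b^2/N\lesssim\sum_b(\delta_b^2+1/N)$. □

**Lemma 7.** *Let $X^-\le X^+$ be locally bounded random functions on $I$, jointly independent of $V$. Suppose that both $w^\pm=X^\pm+V$ are localized at $(t_0,\ell)$. Suppose also that, for some $\rho,q\ge0$ and all $b$,*
$$
E\sup_{Q_b\cap I}(X^+-X^-)^2\le\rho^2(1+|b-t_0|/\ell)^q .
$$
*Then*
$$
\sup_xP\big(\xi_I[w^+]\le x<\xi_I[w^-]\big)\le C\sqrt{\ell(\rho^2+\iota)} ,
$$
*where $C$ depends only on $q$, $K$, the error law and the localization constants. The same bound holds for the Kolmogorov distance between $\xi_I[w]$ and $\xi_I[w']$ whenever $w$ and $w'$ lie between $w^-$ and $w^+$.*

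*Proof.* Let $J_j=I\cap[t_0-2^j\ell,t_0+2^j\ell]$ and $\xi_j^\pm=\xi_{J_j}[w^\pm]$. Let $E_j(x)=\{\xi_j^+\le x<\xi_j^-\}$. For $j\ge1$, put
$$x_j'=\min(x,t_0-2^{j-1}\ell),\qquad x_j''=\max(x,t_0+2^{j-1}\ell).$$

Suppose that $\xi_I[w^+]\le x<\xi_I[w^-]$, and let $j\ge0$ be the first index for which $J_j$ contains both minimizers. By Lemma 1(b) they equal $\xi_j^\pm$. If $j\ge1$, then $\xi_j^+<t_0-2^{j-1}\ell$ or $\xi_j^->t_0+2^{j-1}\ell$. So the event in question is contained in

$$
E_0(x)\cup\bigcup_{j\ge1}\big\{E_j(x_j')\cup E_j(x_j'')\big\}.
$$

Apply Lemma 6 conditionally on $(X^-,X^+)$, then the Cauchy–Schwarz inequality, then Lemma 3. This gives

$$
P\{E_j(x_j')\}\lesssim\big\{2^{j(q+1)}\ell(\rho^2+\iota)\big\}^{1/2}P(\xi_j^+\le x_j')^{1/2}
\lesssim2^{j(q+1)/2}e^{-c2^j}\sqrt{\ell(\rho^2+\iota)} .
$$

The same bound holds for $E_j(x_j'')$, using $P(\xi_j^->x_j'')$ instead. Lemma 6 also gives $P\{E_0(x)\}\lesssim\sqrt{\ell(\rho^2+\iota)}$. Summing over $j$ proves the inequality. The last assertion follows from Lemma 1(a). □

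Let $\tilde w_n=m_n+V_0+V_1$ and $w_n^G=m_n+G$. We have $\tilde w_n=w_n$ on $I_n^\circ=[y_0+L+1,y_n-L-1]$.

The function $g_n(a)=E\Phi(a+V_0(y)+V_1(y))$ is strictly increasing and does not depend on $y$. By Lemma 5, $g_n\to g$ and $g_n'\to g'$ uniformly. Hence $a_n:=g_n^{-1}(\gamma)\to a_\gamma$.

**Lemma 8.** *The following hold on $I_n$, with localization constants free of $n$.*

(a) *If $\inf_n\lambda_n>0$, then $w_n$, $\tilde w_n$ and $w_n^G$ are localized at $(0,\ell_n)$.*

(b) *Suppose $\lambda_n\to0$, and put*
$$T_n=(a_\gamma/\lambda_n)^{1/k},\qquad t_n=\inf\{y:m_n(y)\ge a_n\},\qquad t_n^G=\inf\{y:m_n(y)\ge a_\gamma\}.$$
*Then $t_n\sim t_n^G\sim T_n$ and $d_n=d_0+ht_n$. The functions $w_n$ and $\tilde w_n$ are localized at $(t_n,\ell_n)$, and $w_n^G$ is localized at $(t_n^G,\ell_n)$. Locally uniformly in $u$,*
$$
\sqrt{\ell_n}\,\{E\Phi(w_n(t_n+\ell_nu))-\gamma\}\to\kappa_0u, \tag{A.2}
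$$
*and likewise for $(w_n^G,t_n^G)$.*

*Proof.* Assumption 1 gives $cu^k\le\mu(d_0+u)\le Cu^k$ on $[0,1-d_0]$. Also $\sum_{j\ge0}K(j/N)\ge N/2$. Thus, on $I_n$,

$$
m_n(y)=0\ \text{ for }y\le-L-1/N,\qquad m_n(y)\ge c\lambda_n(y-L)^k\ \text{ for }y\ge L. \tag{A.3}
$$

Let $w$ be any of the three functions. Its noise at a point is either Gaussian or a weighted sum of errors with weights $O(N^{-1/2})$, and has bounded variance. By Lindeberg's theorem, $E\Phi(w(y))\to1/2$ uniformly over $y\le-L-1$. By Chebyshev's inequality, $E\Phi(w(y))\ge(1+\gamma)/2$ wherever $m_n(y)$ exceeds a large constant. Together with (A.3), this proves (a).

In case (b), we have $T_n\to\infty$, $hT_n\to0$ and $T_n=a_\gamma^{1/k}\ell^{3/2}$. On $I_n^\circ$,

$$
m_n(y)=N^{-1/2}\sum_j\mu\{d_0+h(\bar y-j/N)\}K(j/N).
$$

Hence, for a small fixed $\zeta>0$, the function $m_n$ is non-decreasing on $[y_0,\zeta/h]$. Beyond $\zeta/h$ it exceeds $c\sqrt N$, by (A.3). The display also gives $m_n(xT_n)\to a_\gamma x^k$ for each $x>0$, so $t_n\sim t_n^G\sim T_n$.

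On $I_n^\circ$ we have $E\Phi(w_n)=g_n(m_n)$. Combined with the bounds from the first paragraph, this shows that $E\Phi(w_n)-\gamma$ is negative to the left of $t_n$ and nonnegative to its right. Thus $d_n=d_0+ht_n$.

Next apply the mean value theorem to each term of the sum. Uniformly over $y,y'$ in any window of the form $T_n(1\pm o(1))$,

$$
m_n(y')-m_n(y)=(1+o(1))\,k\,a_\gamma\,(\bar y'-\bar y)/T_n . \tag{A.4}
$$

In particular,

$$
m_n(t_n)=a_n+O\big(1/(NT_n)\big),\qquad m_n(t_n^G)=a_\gamma+O\big(1/(NT_n)\big). \tag{A.5}
$$

Since $\ell=o(T_n)$, we obtain
$$m_n(t_n+\ell u)-a_n=ka_\gamma^{1-1/k}\ell^{-1/2}(u+o(1)),$$
and (A.2) follows. Localization follows from (A.2) at $u=\pm1$, the monotonicity of $m_n$, and the bounds from the first paragraph. The argument for $w_n^G$ is the same, with $g$ in place of $g_n$. □

### A.1. Proof of Theorem 1

Suppose that $\Delta_n/\sqrt{\ell\psi(N)}\to\infty$ along a subsequence. Then $\ell\psi(N)\to0$ along it. Passing to a further subsequence, we may assume that one of the two cases of Lemma 8 holds. Let $t_0$ be the center that the lemma assigns to $w_n^G$.

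Consider any function $m_n+U_0+U_1$ with $U_s\in\{V_s,\ G_s,\ V_s\wedge G_s,\ V_s\vee G_s\}$. By Lemma 5 it is $(2L+4)$-dependent, and the mean of its transform by $\Phi$ differs from $E\Phi(w_n^G)$ by $O(\sqrt{\psi(N)})=o(\ell^{-1/2})$, uniformly. So it is localized at $(t_0,\ell)$.

We apply Lemma 7 twice, with $q=0$ and $\rho^2=C\psi(N)$.

- First take $V=V_1$, $X^-=m_n+V_0\wedge G_0$ and $X^+=m_n+V_0\vee G_0$. This compares $\tilde w_n$ with $m_n+G_0+V_1$.
- Then take $V=G_0$, $X^-=m_n+V_1\wedge G_1$ and $X^+=m_n+V_1\vee G_1$. This compares $m_n+G_0+V_1$ with $w_n^G$.

The independence needed in each step holds by Lemma 5. In view of (3.1), the Kolmogorov distance between $\xi_{I_n}[\tilde w_n]$ and $\xi_n^G$ is $O(\sqrt{\ell\psi(N)})$.

By Lemma 1(b), $\xi_n=\xi_{I_n}[\tilde w_n]$ whenever both lie in $I_n^\circ$. The centers in Lemma 8 are $o(1/h)$, and

$$
h\ell=\max\big\{h,\ h^{1/3}(c_0\sqrt N)^{-2/(3k)}\big\}\le h^{1/3}. \tag{A.6}
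$$

By Lemma 3 and assumption 4, the two minimizers differ with probability at most $C\exp(-ch^{-1/3})=O(1/n)$. Hence $\Delta_n=O(\sqrt{\ell\psi(N)})$ along the subsequence, a contradiction. The second statement follows from (3.1). □

### A.2. Proof of Lemma 2

Let $w$ be $\lambda\nu+G$ on $I=\mathbb R$, or $G$ on $I=(-\infty,0]$. We have $\nu=0$ on $(-\infty,-L]$ and $\nu(y)\ge(y-L)^k$ for $y\ge L$. So $w$ and $w-\delta$ are localized at $(0,1)$, uniformly for small $\delta>0$. Minimizers exist by Lemma 3.

By Lemma 1(a), the largest minimizer $\xi^*$ of $Z_w$ is at most $\xi_I[w-\delta]$. Lemma 7 with $V=G$ then gives $P(\xi_I[w]\le x<\xi^*)\lesssim\delta$. Letting $\delta\downarrow0$ and taking a union over rational $x$ proves uniqueness.

The function $\nu$ is non-decreasing. Since $K$ has bounded variation, $\|K(\cdot+\delta)-K\|_1\lesssim\delta$, and so

$$
0\le\nu(y+\delta)-\nu(y)\lesssim\delta(1+|y|)^k,\qquad0\le\delta\le1. \tag{A.7}
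$$

By the stationarity of $G$, the variable $\xi_{\mathbb R}[\lambda\nu(\cdot+\delta)+G]$ has the law of $\xi_\lambda-\delta$. Lemma 7 with $q=2k$ gives $F_\lambda(x+\delta)-F_\lambda(x)\lesssim\delta$, uniformly in $x$. □

### A.3. Proof of Theorem 2

We use the argmin theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). If processes converge weakly, uniformly on compacta, to a continuous process with an almost surely unique minimizer, then any tight sequence of their minimizers converges in law to it. In all three cases, tightness comes from Lemmas 3 and 8.

*Part (a).* Fix $U>0$ and let $D_n(y)=\Phi(w_n(y))-\Phi(a_\gamma+G(y))$. By (A.4), (A.5) and Lemma 5, $ED_n(y)^2\to0$ uniformly over $|y-t_n|\le U\ell$. Split the integral into odd and even pieces, as in Lemma 3, and apply Kolmogorov's inequality. This gives

$$
\sup_{|u|\le U}\Big|\int_{t_n}^{t_n+\ell u}(D_n-ED_n)\Big|=o_p(\sqrt\ell).
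$$

The process $\Phi(a_\gamma+G)-\gamma$ is stationary, bounded, centered and $2L$-dependent. Apply the invariance principle for stationary finitely dependent sequences (Billingsley, 1968, Theorem 20.1) to its integrals over unit intervals. Together with (A.2), this yields

$$
\ell^{-1/2}\{Z_{w_n}(t_n+\ell u)-Z_{w_n}(t_n)\}\Rightarrow v_0B(u)+\kappa_0u^2/2
$$

uniformly on compacta. The limit has a unique minimizer (Kim and Pollard, 1990, Lemma 2.6), and Brownian scaling identifies its law. Therefore

$$
(\xi_n-t_n)/\ell\xrightarrow{d}(2v_0/\kappa_0)^{2/3}\mathbb C,\qquad
(\xi_n^G-t_n^G)/\ell\xrightarrow{d}(2v_0/\kappa_0)^{2/3}\mathbb C, \tag{A.8}
$$

where the second statement has the same proof as the first. It remains to note that $d_n=d_0+ht_n$, that $hT_n=\{a_\gamma/(c_0\sqrt N)\}^{1/k}$, and that $1/(h\ell)=(c_0^2nh^{1-k})^{1/(3k)}$.

*Parts (b) and (c).* By convergence of Riemann sums, $m_n(y)/\lambda_n\to\nu(y)$ for each $y$. Note that $\nu(y)>0$ for $y>-L$.

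In case (b), let $f=\lambda\nu$. In case (c), let $f=0$ on $(-\infty,-L]$ and $f=+\infty$ on $(-L,\infty)$, with $\Phi(+\infty)=1$. Using (A.3), we get $m_n(y)\to f(y)$ for all $y\ne-L$. Lemma 5 and dominated convergence give

$$
\int_{-U}^UE\big|\Phi(w_n(y))-\Phi(f(y)+G(y))\big|\,dy\to0
$$

for every $U$. Hence $Z_{w_n}\Rightarrow Z_{f+G}$ uniformly on compacta.

In case (b), the limit has the unique minimizer $\xi_\lambda$. In case (c), it is strictly increasing on $[-L,\infty)$. By stationarity and Lemma 2, its minimizer is then unique and has the law of $\xi_\infty-L$. □

### A.4. Proof of Proposition 1

The condition $n^{3k+1}h^{5k+1}\to\infty$ is equivalent to $\ell/N\to0$, so sufficiency follows from Theorem 1.

For necessity, suppose that $\ell/N\ge c$ along a subsequence. Then $\lambda_n\to0$ along it. Let $\omega_j=N^{-1/2}K(j/N)$, so that $g_n(a)=E\Phi(a+\sum\omega_j\epsilon_j)$. Replace the errors one at a time by independent normal variables $\sigma\tilde\eta_j$, and expand to third order with a fourth order remainder. This gives

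$$
g_n(a)=E\Phi\Big(a+\sigma\sum\omega_j\tilde\eta_j\Big)+\frac{E\epsilon_1^3}6\sum_j\omega_j^3\,E\Phi'''(a+S_j)+O(1/N),
$$

where $S_j$ is the hybrid sum with its $j$-th term omitted.

Since $K^2$ has bounded variation, $\sigma^2\sum\omega_j^2=\Sigma^2+O(1/N)$. So the first term is $g(a)+O(1/N)$. By Lindeberg's theorem, $E\Phi'''(a+S_j)\to g'''(a)$ uniformly in $j$. Thus

$$
\sqrt N\{g_n(a_\gamma)-\gamma\}\to\frac{E\epsilon_1^3}{6}\,g'''(a_\gamma)\int K^3 .
$$

The limit is nonzero, because $g'''(a_\gamma)$ is a positive multiple of $\Phi^{-1}(\gamma)^2-1$. It follows that $|a_n-a_\gamma|\asymp N^{-1/2}$. By (A.4) and (A.5),

$$
|t_n-t_n^G|/\ell\asymp T_n/(\ell\sqrt N)\asymp\sqrt{\ell/N}.
$$

The two sequences in (A.8) have the same continuous limit law, and their centers stay apart on the scale $\ell$. Hence $\Delta_n$ is bounded away from zero along the subsequence. □

### A.5. Proof of Theorem 3

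Here $\lambda_n=\lambda$, the scale $\ell$ is constant, and $N^{-1/2}\asymp h^k$.

*Part (a).* We claim that

$$
|m_n(y)-\lambda\nu(y)|\lesssim(h^\beta+1/N)(1+|y|)^{k+\beta},\qquad y\in I_n. \tag{A.9}
$$

The remainder bound on $\mu$ extends to all of $[0,1-d_0]$, since $\mu$ is bounded. So on $I_n^\circ$,
$$m_n(y)=\lambda N^{-1}\sum_i(y_i)_+^kK(\bar y-y_i)+O\big(h^\beta(1+|y|)^{k+\beta}\big).$$
The function $u\mapsto u_+^kK(\bar y-u)$ has total variation $O((1+|y|)^k)$. Its Riemann sum is therefore $\nu(\bar y)+O((1+|y|)^k/N)$, and (A.7) lets us replace $\bar y$ by $y$.

To the left of $I_n^\circ$, both functions in (A.9) vanish. To the right, both are $O(|y|^k)$, and $h|y|\ge c$. This proves (A.9).

Apply Lemma 7 with $V=G$, $X^-=m_n\wedge\lambda\nu$, $X^+=m_n\vee\lambda\nu$ and $q=2(k+\beta)$. Localization holds by (A.3) and the corresponding properties of $\nu$. The Kolmogorov distance between $\xi_n^G$ and $\xi_{I_n}[\lambda\nu+G]$ is thus $O(h^\beta+1/N)$. By Lemmas 1(b) and 3, the latter variable equals $\xi_\lambda$ outside an event of probability at most $Ce^{-c/h}$. Theorem 1 and (3.1) complete the proof.

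*Part (b).* Let $\varphi=\frac12 1_{[2L+1,R]}$, with $R$ to be chosen, and let $\omega=K*\varphi$. Then $\omega$ has compact support, is positive on $[2L+1,R]$, and satisfies $0\le\omega\le\frac121_{[L+1,\infty)}$. Fix $x>0$ with $F_\lambda(x)>1/2$, and put

$$
\Pi(\theta)=P\big(\xi_{\mathbb R}[\lambda\nu+\theta\omega+G]\le x\big),\qquad\theta\in\mathbb R .
$$

We first show that $\Pi'(0)>0$ for a suitable $R$. Write $G=\sigma\|\varphi\|_2^{-1}\tilde\eta\,\omega+G^\perp$, where $\tilde\eta=\int\varphi\,dB/\|\varphi\|_2$ is standard normal and independent of $G^\perp$. By Lemma 1(a), the set of $z$ with $\xi_{\mathbb R}[\lambda\nu+z\omega+G^\perp]\le x$ is an upper half-line. Its endpoint $\Theta\in[-\infty,\infty]$ is a function of $G^\perp$. Therefore

$$
\Pi(\theta)=E\,\Phi\{\|\varphi\|_2(\theta-\Theta)/\sigma\}.
$$

So either $\Pi$ is constant or its derivative is positive everywhere.

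To rule out a constant, let $w=\lambda\nu+\theta\omega+G$. For every $\theta$ and $R$,
$$\min_{t\le x}Z_w(t)\ge\Lambda:=\min_{t\le0}Z_{\lambda\nu+G}(t)-\gamma x,$$
and $\Lambda$ is almost surely finite. On the other hand, $\limsup_{\theta\to-\infty}Z_w(R)\le2L+1-\gamma R$. Consequently
$$\limsup_{\theta\to-\infty}\Pi(\theta)\le P(\Lambda\le2L+1-\gamma R).$$
For large $R$ the right side is below $1/2$, whereas $\Pi(0)>1/2$. Fix such an $R$. Then $\Pi'(0)>0$.

Now let $w_n^0$ be the process $w_n$ for $c_1=0$, built from the same errors, and let $\theta_n=\lambda c_1h^\beta/c_0$. The term $c_1u^{k+\beta}$ lowers $w_n$ nowhere, and raises it by at least $\theta_n/2$ for $y\ge L+1$. Hence $w_n\ge w_n^0+\theta_n\omega$ on $I_n$.

The function $\theta_n\omega$ is nonnegative and vanishes on $(-\infty,0]$. Adding it to every process in the proofs of Theorem 1 and part (a) preserves the localization constants and the differences $X^+-X^-$. Apply those proofs to $w_n^0+\theta_n\omega$, with remainder exponent $k$ in (A.9), and use Lemma 1(a). We obtain

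$$
P(\xi_n\le x)\ge\Pi(\theta_n)-Ch^k,
$$

with $C$ independent of $c_1$. For large $n$, it follows that

$$
\mathcal E_n\ge\frac{\lambda\,\Pi'(0)}{2c_0}\,c_1h^\beta-Ch^k .
$$

This proves the assertion both for $\beta<k$ and for $\beta=k$. □

### A.6. Proof of Proposition 2

Replacing $\tau$ by $\hat\tau$ changes $w_n$ uniformly by at most $C\sqrt N|\hat\tau-\tau|=O_p(\sqrt h)$. By (A.6), we can choose constants $\delta_n$ with $\sqrt h\ll\delta_n\ll\ell^{-1/2}$. By Lemma 1(a), with probability tending to one the new minimizer lies between $\xi_{I_n}[w_n+\delta_n]$ and $\xi_{I_n}[w_n-\delta_n]$.

The functions $w_n\pm\delta_n$ are localized at the same center and scale as $w_n$. On compacta, their rescaled criteria in Section A.3 differ from that of $w_n$ by $O(\sqrt\ell\,\delta_n)=o(1)$. Both bounding minimizers therefore have the limit given in Theorem 2, and so does any variable between them. □

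## References

Aizenman, M., Germinet, F., Klein, A. and Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields* **143** 219–238.

Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. *Ann. Statist.* **35** 543–574.

Bengs, V. and Holzmann, H. (2019). Adaptive confidence sets for kink estimation. *Electron. J. Stat.* **13** 1523–1579.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

Bobkov, S. G. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probab. Theory Related Fields* **170** 229–262.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.* **48** 584–606. arXiv:1803.02415.

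Fang, X., Su, Z.-Y., Wang, J. and Wang, X. (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

Han, Q. and Kato, K. (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* **32** 1459–1498.

Hušková, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for p-value based threshold estimation in regression settings. *Electron. J. Stat.* **7** 2477–2515.

Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a p-value framework in dose-response and regression settings. *Biometrika* **98** 887–900.

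Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. Henri Poincaré Probab. Stat.* **45** 802–817.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. *Ann. Statist.* **43** 713–740.
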